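# Near-Optimal Inapproximability of Bounded Length Edge-Disjoint Paths for a Single Pair in Weighted Undirected Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding as many edge-disjoint paths of length at most $L$ as possible between two given vertices of a graph with $m$ edges. Guruswami, Khanna, Rajaraman, Shepherd and Yannakakis gave an $O(\sqrt m)$-approximation and showed that it is essentially optimal in directed graphs. For undirected graphs they proved MAX SNP-hardness.

We show that, with integer lengths written in binary, the undirected problem is NP-hard to approximate within $m^{1/2-\epsilon}$ for every $\epsilon>0$, even in planar graphs with both terminals on the outer face. With unit lengths, the planar problem has no constant-factor approximation unless P = NP. It has no $o(\log m/\log\log m)$-approximation unless NP has subexponential-time algorithms.

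These reductions separate many paths from one path, and we show that their dependence on $L$ is nearly the best possible for such a gap. If an undirected graph has $6000(1+\log_2(L+1))$ edge-disjoint $s$-$t$ paths of length at most $L$, then two edge-disjoint such paths can be found in randomized polynomial time. Finally, in directed graphs, when the length bound may be exceeded by a fixed factor $\beta>1$, the fraction $1-1/\beta$ obtained from a minimum-cost flow is optimal unless P = NP.

**Keywords:** bounded length edge-disjoint paths, bicriteria approximation, hardness of approximation, minimum-cost flow, planar graphs, vertex-disjoint paths.

## 1 Introduction

An instance of the *single-pair bounded length edge-disjoint paths* problem, denoted $(s,t)$-BLEDP, consists of a graph $G$ with $n$ vertices and $m$ edges, a nonnegative integer length $\ell(e)$ for each edge, two distinct vertices $s,t$, and an integer $L\ge 0$. Call an $s$-$t$ path *short* if its length is at most $L$. The goal is to find a largest collection of edge-disjoint short paths, and we write OPT for its size. Without the length bound this is a maximum flow problem. This paper asks how far the two algorithms that Guruswami et al. [9] gave for the bounded problem can be improved.

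**Length Models:** Numbers are written in binary unless we say otherwise. In the *unit length* case every edge has length one, so that $L$ bounds the number of hops.

**Bicriteria Approximations:** Following [9], an $(\alpha,\beta)$-approximation returns at least $\alpha\cdot\mathrm{OPT}$ edge-disjoint $s$-$t$ paths of length at most $\beta L$.

### 1.1 Overview of Our Results

**Undirected graphs:** The greedy algorithm of [9] approximates $(s,t)$-BLEDP within $O(\sqrt m)$. The same paper proves $m^{1/2-\epsilon}$-hardness for a single pair in a directed graph, and for many pairs in an undirected graph. Bentert, Fomin and Golovach [3] have a related bound for many pairs. For a single pair in an undirected graph, [9] proves MAX SNP-hardness, and Bley [6] and Bley and Neto [7] obtain results of that kind for small length bounds. Later work treats the linear programming relaxations [2] and fast algorithms [10]. To our knowledge, no super-constant hardness was known in this case.

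We prove that undirected $(s,t)$-BLEDP is NP-hard to approximate within $m^{1/2-\epsilon}$, even in planar graphs with $s$ and $t$ on the outer face (Theorem 1). The reduction uses exponentially large lengths. For unit lengths it excludes every constant ratio unless P = NP, and every ratio $o(\log m/\log\log m)$ unless NP has subexponential-time algorithms (Corollary 3.1). For vertex-disjoint paths in general undirected graphs, again with binary lengths, it gives $n^{1/2-\epsilon}$-hardness (Corollary 3.2).

We build on the triangular array of two-path gadgets of [9], with a gadget due to Naves, Sonnerat and Vetta [12]. Shepherd and Vetta [13] combined these two ingredients for single-sink unsplittable and priority flows. Exponentially growing scales appear in a reduction of Azar and Regev [1]. In those problems each demand comes with a size or priority that determines which edges it may use. Here all paths obey the same constraint, and two paths that meet can exchange their continuations. Our reduction lets a path *earn* its priority, by collecting length discounts with which it pays for restricted edges.

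**The role of large lengths:** To separate $\mathrm{OPT}\ge N$ from $\mathrm{OPT}\le 1$, Theorem 1 uses $\log L=O(N\log N)$. The directed reduction of [9] needs only $L=2N-1$. We show that this difference is inherent. In an undirected graph with $\mathrm{OPT}\ge 6000(1+\log_2(L+1))$, two edge-disjoint short paths can be found in randomized polynomial time (Theorem 3). Hence, unless NP = RP, an NP-hard gap of $N$ versus one requires $\log L=\Omega(N)$. For unit lengths, our gap is within a factor $O(\log\log m)$ of the threshold at which this algorithm succeeds.

**Relaxing the length bound:** A minimum-cost flow gives a $(1-1/\beta,\beta)$-approximation, and a $(\frac12+\epsilon,\frac43-\epsilon)$-approximation is NP-hard in directed graphs [9]. The related problem of minimizing the longest of a prescribed number of disjoint paths was studied by Li, McCormick and Simchi-Levi [11], and recently by Bhaskar et al. [4]. We determine the whole directed trade-off. For every fixed $\beta>1$, any constant $\alpha>1-1/\beta$ is NP-hard to achieve, even with unit lengths (Theorem 2). The case of two paths is essentially in [11].

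REMARK: Theorem 3 concerns only gaps of the form "many paths versus one". It does not give a logarithmic approximation, and we leave open whether the undirected unit length problem is hard within a polynomial factor. None of our reductions uses the PCP theorem.

### 1.2 Organization

Section 2 states the known results that we use and describes the network behind our reductions. Section 3 treats undirected graphs, and Section 4 treats $(\alpha,\beta)$-approximations in directed graphs. Section 5 gives the algorithm for two paths.

## 2 Two-Path Problems and Switching Networks

**Two-Path Problems:** Our main reduction starts from the following problem.

PROBLEM: TOLL2PATH
INSTANCE: An undirected graph $H$ whose edges are divided into *free* edges and *toll* edges, and distinct vertices $x_1,x_2,y_1,y_2$.
QUESTION: Does $H$ contain an $x_1$-$y_1$ path of free edges and an $x_2$-$y_2$ path that is edge-disjoint from it?

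**Proposition 2.1** ([12]; see also [13, Section 2]) *TOLL2PATH is NP-hard, even if $H$ is planar and $x_1,x_2,y_1,y_2$ lie on the outer face in this cyclic order.*

In those references the free edges are the edges with the larger of two capacities. We also use the following three results.

**Proposition 2.2** ([9, Theorem 3]) *Given an undirected graph with node capacities in $\{1,2\}$ and distinct vertices $x_1,x_2,y_1,y_2$, it is NP-hard to decide whether there are vertex-disjoint $x_1$-$y_1$ and $x_2$-$y_2$ paths, the first of which uses only nodes of capacity two.*

**Proposition 2.3** ([8]) *Given a directed graph and distinct vertices $x_1,x_2,y_1,y_2$, it is NP-hard to decide whether there are arc-disjoint $x_1$-$y_1$ and $x_2$-$y_2$ paths.*

**Proposition 2.4** (Björklund and Husfeldt [5]) *There is a randomized polynomial-time algorithm that takes an unweighted undirected graph and two terminal pairs and, if edge-disjoint paths joining the pairs exist, finds with high probability two such paths with the fewest edges in total.*

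**Switching Networks:** Let $H$ be a graph with terminals $x_1,x_2,y_1,y_2$. A *switching network* on $N$ tracks has *columns* $0,1,\dots,T$, drawn from left to right. Each column consists of $N$ horizontal edges, one on each *track*. The tracks are numbered $1,\dots,N$ from the top. All edges of column $0$ start at $s$, and all edges of column $T$ end at $t$.

Between each two consecutive columns we place one copy of $H$, called a *switch*, on two adjacent tracks $p,p+1$. The edges arriving from the left on tracks $p$ and $p+1$ end at $x_1$ and $x_2$, respectively. The edges leaving to the right on tracks $p$ and $p+1$ start at $y_2$ and $y_1$, respectively. On every other track, the two edges meet at a vertex of degree two.

For $2\le j\le N$, *stage $j$* is the sequence of $j-1$ switches on the tracks
$$(j-1,j),\ (j-2,j-1),\ \dots,\ (1,2).$$
If each of these switches routes $x_1$ to $y_1$ and $x_2$ to $y_2$, then the path on track $j$ rises to the top, and each path on tracks $1,\dots,j-1$ moves down by one.

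Every column is an $s$-$t$ cut. Call an $s$-$t$ path *direct* if it uses exactly one edge of each column. A direct path visits the columns in order and changes track only inside switches.

**Proposition 2.5** *Let $R,R'$ be edge-disjoint direct paths. Suppose that $R$ is above $R'$ in one column and below it in a later column. Then in some switch between these columns, $R$ runs from $x_1$ to $y_1$ and $R'$ runs from $x_2$ to $y_2$.*

**Proof:** Take consecutive columns in this range such that $R$ is above $R'$ in the first and below it in the second. If either path avoids the switch between them, it stays on a track outside $\{p,p+1\}$, and the order cannot change. So both paths use the switch, and their order on its two sides determines their terminals. ∎

## 3 Hardness of Approximating Undirected $(s,t)$-BLEDP

### 3.1 Binary Lengths

**Theorem 1** *For every $\epsilon>0$, it is NP-hard to distinguish undirected instances of $(s,t)$-BLEDP with $\mathrm{OPT}>m^{1/2-\epsilon}$ from those with $\mathrm{OPT}\le 1$, when lengths are written in binary. This holds even for planar graphs with $s$ and $t$ on the outer face.*

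**Proof:** Let $H$ be an instance of TOLL2PATH as in Proposition 2.1, with $h\ge2$ edges, and let $N\ge2$ be a parameter. Let $G$ be the switching network on $N$ tracks formed by stages $2,3,\dots,N$ in this order. It has $T=\binom N2$ switches. By the cyclic order of the terminals of $H$, the graph $G$ is planar with $s$ and $t$ on the outer face.

```
track 1  ==g1==[  H  ]==g2==-------------[  H  ]==g3==
track 2  ------[     ]------[  H  ]------[     ]------
track 3  -------------------[     ]-------------------
               stage 2      <---- stage 3 ----->
```

Figure 1: *The network for $N=3$, with the discount edges marked. The left ends are identified with $s$ and the right ends with $t$.*

Put
$$K=2Nh,\qquad g_j=K^{j-1}\quad(1\le j\le N),\qquad M=2g_N .$$
Since $K\ge2$, for every $i$ we have
$$g_1+\dots+g_i<2g_i. \tag{1}$$

The lengths are as follows.

- The top edge of column $\binom j2$ is the *$j$th discount edge* and has length $M-g_j$. For $j\ge2$, this is the column immediately after stage $j$.
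- Every other column edge has length $M$.
- In a switch of stage $j$, free edges have length $0$ and toll edges have length $2g_{j-1}$.

The length bound is $L=(T+1)M-1$.

By (1), all the discounts together are less than $M$. So a path with $T+2$ or more column edges is longer than $(T+1)M$, and every short path is direct. The length of a direct path is $(T+1)M$, plus the tolls it pays, minus the discounts it collects. Therefore:

$$\text{a path is short if and only if it is direct and its discounts exceed its tolls.} \tag{2}$$

**Claim 1** *If $H$ is a YES instance, then $\mathrm{OPT}\ge N$.*

**Proof:** Use all the column edges and, in every switch, the two paths that solve $H$. This gives $N$ edge-disjoint direct paths. Consider the one that starts on track $j$.

It meets no switch before stage $j$. During stage $j$ it rises to the top through $j-1$ switches, and then it collects the discount $g_j$. In each later stage it passes through one switch, from $x_1$ to $y_1$, on free edges. For $j=1$ it pays no toll. For $j\ge2$ its tolls are at most
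$$(j-1)\cdot h\cdot 2g_{j-1}<Kg_{j-1}=g_j .$$
By (2), the path is short. ∎

**Claim 2** *If $\mathrm{OPT}\ge2$, then $H$ is a YES instance.*

**Proof:** Let $R,R'$ be edge-disjoint short paths. By (2), both are direct and each uses a discount edge. Let the last discount edges on $R$ and $R'$ be the $i$th and the $j$th. These are different edges, so we may assume $i<j$.

Discount edges lie on the top track. Thus $R$ is above $R'$ in column $\binom i2$ and below it in column $\binom j2$. By Proposition 2.5, there is a switch in one of the stages $i+1,\dots,j$ in which $R$ runs from $x_1$ to $y_1$ and $R'$ runs from $x_2$ to $y_2$.

A toll edge of this switch has length at least $2g_i$. By (1) and the choice of $i$, this exceeds the sum of all the discounts on $R$. So by (2), $R$ uses only free edges in this switch, and the portions of $R$ and $R'$ inside it solve $H$. ∎

It remains to bound the size. Suppress the degree-two vertices at which column edges meet, adding the lengths of the merged edges. This does not affect the short paths. It leaves $2T+N=N^2$ edges outside the switches. Hence
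$$m=Th+N^2\le N^2h,\qquad L<(2Nh)^{N+1}, \tag{3}$$
and the instance can be written down in time polynomial in $N$ and $h$. Taking $N=h^{\lceil1/\epsilon\rceil}$ gives $m\le N^{2+\epsilon}$, so $N>m^{1/2-\epsilon}$. ∎

### 3.2 Unit Lengths and Vertex-Disjoint Paths

**Corollary 3.1** *Consider $(s,t)$-BLEDP with unit lengths, in undirected planar graphs with $s$ and $t$ on the outer face.*

1. *For every fixed $N\ge2$, it is NP-hard to distinguish $\mathrm{OPT}\ge N$ from $\mathrm{OPT}\le1$.*
2. *There is no polynomial-time $o(\log m/\log\log m)$-approximation unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.*

**Proof:** Take the instance above, and let $m_0$ be its number of edges. Replace each length $\ell$ by $(m_0+1)\ell+1$, and replace $L$ by $(m_0+1)L+m_0$. Exactly the same paths are short, and all lengths are now positive. Subdivide each edge into edges of length one. By (3), the resulting graph has $m=(Nh)^{O(N)}$ edges. For fixed $N$ this is polynomial, which proves the first part.

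For the second part, fix $0<\delta<1$ and take $N=\lceil h^\delta\rceil$. Then $\log m=O(N\log N/\delta)$, so $\log m/\log\log m=O(N/\delta)$. For large $h$, an $o(\log m/\log\log m)$-approximation therefore has ratio less than $N$. It decides $H$ in time $2^{O(h^\delta\log h)}$. Since $\delta$ is arbitrary, the inclusion follows. ∎

**Corollary 3.2** *For every $\epsilon>0$, in undirected graphs with binary lengths, the maximum number of internally vertex-disjoint short paths is NP-hard to approximate within $n^{1/2-\epsilon}$.*

**Proof:** Take $H$ from Proposition 2.2, and declare an edge free if both its ends have capacity two. Build $G$ as in Theorem 1, now without planarity. The paths of Claim 1 are internally vertex-disjoint. Conversely, two internally vertex-disjoint short paths yield vertex-disjoint paths in the switch of Claim 2, and these solve $H$. After isolated vertices are deleted, $n\le2N^2h$, and the same choice of $N$ gives the gap. ∎

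## 4 $(\alpha,\beta)$-Approximating Directed $(s,t)$-BLEDP

Fix $\beta>1$ and an integer $k>\beta$, and put $r=\lceil k/\beta\rceil-1$. Then $1\le r<k$ and $\beta r<k$. If $\mathrm{OPT}\ge k$, a minimum-cost flow of value $k$ gives $k$ disjoint paths of total length at most $kL$. Fewer than $k/\beta$ of them are longer than $\beta L$. So the algorithm of [9] finds at least $k-r$ paths of length at most $\beta L$. We show that finding one more is hard.

**Theorem 2** *For fixed $\beta,k,r$ as above, it is NP-hard to distinguish directed unit length instances with $\mathrm{OPT}\ge k$ from those having at most $k-r$ arc-disjoint $s$-$t$ paths of length at most $\beta L$. Consequently, unless P = NP, directed $(s,t)$-BLEDP has no polynomial-time $(\alpha,\beta)$-approximation for any constant $\alpha>1-1/\beta$.*

**Proof:** Take $H$ from Proposition 2.3. Form the switching network on $k$ tracks that consists of $k$ consecutive copies of stage $k$. Direct the column edges to the right, so that every $s$-$t$ path is direct.

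Call the column immediately before each copy of the stage *priced*. The top $r$ arcs of each priced column have length one, and all other arcs have length zero. Set $L=r$.

Suppose that $H$ is a YES instance, and use its two paths in every switch. Each copy of the stage shifts the $k$ paths cyclically. Every path therefore occupies every track in exactly one priced column, and has length $r$. So $\mathrm{OPT}\ge k$.

Suppose that $H$ is a NO instance. By Proposition 2.5, arc-disjoint paths have the same vertical order in every column. Among any $k-r+1$ such paths, the highest always has $k-r$ paths below it, so it stays within the top $r$ tracks. Its length is $k>\beta L$.

To obtain unit lengths, let $m_0$ be the number of arcs, and let $W$ be the least integer exceeding $\beta m_0/(k-\beta r)$. Replace an arc of length $\ell$ by a directed path of $W\ell+1$ arcs, and set $L=Wr+m_0$. The paths in the YES case remain short. The highest path in the NO case has length at least $Wk>\beta L$.

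Finally, $(k-r)/k\le1-1/\beta+1/k$, which is less than $\alpha$ for large $k$. ∎

## 5 Finding Two Short Paths in Undirected Graphs

We now show that the many scales of length in Theorem 1 are needed for its gap.

**Theorem 3** *There is a randomized polynomial-time algorithm that, given an undirected instance of $(s,t)$-BLEDP with*
$$\mathrm{OPT}\ge6000\,(1+\log_2(L+1)),$$
*finds two edge-disjoint short paths with high probability.*

We first use flow duality to define gains and losses, which play the roles of the discounts and tolls of Section 3. We then show that if many short paths have comparable gains, some two disjoint paths gain far more than they lose. That margin lets a dynamic program find two short paths.

### 5.1 Heights, Gains and Losses

Replace each edge by two opposite arcs of capacity one, each with cost equal to the length of the edge. Add an uncapacitated arc from $t$ to $s$ of cost $-(L+1)$, and compute an integral minimum-cost circulation. Cancel opposite flows, decompose the circulation into cycles, and discard the cycles of nonnegative cost. What remains is still optimal, and it consists of edge-disjoint short paths closed by the added arc. There is at least one, since $\mathrm{OPT}\ge1$. If there are at least two, we are done. So assume that there is exactly one, $P$.

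The optimality conditions give integer *heights* $\pi(v)$, computable in polynomial time, with $\pi(s)=0$ and $\pi(t)=L+1$, such that the reduced length
$$\hat\ell(a)=\ell(a)+\pi(u)-\pi(v)$$
of an arc $a=(u,v)$ is nonpositive if $a$ is an arc of $P$, and nonnegative otherwise. In particular, $P$ never descends. On each edge outside $P$, the heights of the two ends differ by at most its length. Truncating the heights to $[0,L+1]$ preserves these conditions, so we assume that they lie in this range.

Define the *loss* $c(a)=\max\{\hat\ell(a),0\}$ and the *gain* $\gamma(a)=\max\{-\hat\ell(a),0\}$, and extend both additively to sets of arcs. A path $Q$ from $u$ to $v$ satisfies
$$\ell(Q)=\pi(v)-\pi(u)+c(Q)-\gamma(Q). \tag{4}$$
We record three consequences.

- **(H1)** An $s$-$t$ path $R$ is short if and only if $\gamma(R)>c(R)$.
- **(H2)** Only arcs of $P$ have positive gain. Arcs of $P$ have no loss, and the gain of each is at most its rise in height.
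- **(H3)** An arc $a$ that descends by $\delta>0$ has loss $\ell(a)+\delta\ge\delta$. If its edge is not on $P$, then $\ell(a)\ge\delta$, so its loss is at least $2\delta$.

A *level* is a real number that is not an integer. An arc *crosses* a level if the heights of its ends lie on opposite sides of it.

### 5.2 Two Paths with a Large Margin

**Proposition 5.1** *Suppose that there are $C=6000$ edge-disjoint short paths, each with gain in $[g,2g)$. Then there are two edge-disjoint $s$-$t$ paths with total loss at most $20g$, each of which has gain at least $160g$.*

**Proof:** Call the given paths $R_1,\dots,R_C$ the *lanes*. By (H1), $c(R_i)<\gamma(R_i)<2g$ for each $i$.

**Choosing Levels.** For an arc $a=(u,v)$ of $P$, let $I_a$ be the set of levels in the interval $(\pi(u),\pi(u)+\gamma(a))$. By (H2) these sets are disjoint, and $a$ is the only arc of $P$ that crosses a level of $I_a$.

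The union of the sets $I_a$ over the arcs that $R_i$ shares with $P$ has measure $\gamma(R_i)$. If an arc of $R_i$ descends across a level in this union, its edge is not on $P$, because $R_i$ uses the only edge of $P$ at that level upwards. By (H3), such levels have measure at most $c(R_i)/2<\gamma(R_i)/2$. We can therefore choose a subset $Z_i$ of the union, of measure exactly $g/2$, such that $R_i$ crosses each level of $Z_i$ exactly once.

The sets $Z_i$ are disjoint, and their union $Z$ has measure $Cg/2$. For $z\in Z_i$, put $\rho(z)=i$, and let $e(z)$ be the arc of $P$ that crosses $z$. This arc lies on $R_i$.

Let $d(z)$ be the number of lane arcs that descend across $z$. For $z\in Z$, none of their edges is on $P$. By (H3), $\int_Z d(z)\,dz\le\frac12\sum_i c(R_i)\le Cg$. So for $z$ uniform in $Z$,
$$\mathbf E[d(z)]\le2. \tag{5}$$

**Flows of Value Two.** Regard paths as unit flows, with opposite flows cancelling. The integral flow $\Psi=R_1+\dots+R_C-P$ has value $C-1$. Outside $P$ it agrees with the lanes. On an edge of $P$ it is zero or runs against $P$, and it is zero on every $e(z)$. Decompose $\Psi$ into $s$-$t$ paths $A_1,\dots,A_{C-1}$ and cycles, all following the direction of $\Psi$.

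Put $\Phi_j=P+A_j$. This is a flow of value two with at most one unit on each edge. It consists of the arcs of $P$ that $A_j$ does not reverse, which include every $e(z)$, together with some lane arcs whose edges are outside $P$. Each arc of the latter kind belongs to at most one $\Phi_j$. Hence
$$\sum_j c(\Phi_j)\le\sum_i c(R_i)\le2Cg. \tag{6}$$
Fix two edge-disjoint $s$-$t$ paths in each $\Phi_j$.

**Good Indices.** Let $z\in Z$, and suppose that no arc of $\Phi_j$ descends across $z$. Then exactly two of its arcs cross $z$: the arc $e(z)$, and a lane arc $f_j(z)$ outside $P$. One of the two fixed paths uses $e(z)$ and the other uses $f_j(z)$. Call $j$ *good at $z$* if:

- (a) no arc of $\Phi_j$ descends across $z$, and the lane containing $f_j(z)$ crosses $z$ only once;
- (b) $c(\Phi_j)\le8g$;
- (c) on the fixed path through $e(z)$, the initial segment ending with $e(z)$ and the final segment starting with $e(z)$ each have gain at least $160g$.

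We count the indices that fail, for $z$ uniform in $Z$.

At most $d(z)$ indices fail the first part of (a). A lane that descends across $z$ exactly $q\ge1$ times ascends across it $q+1\le2q$ times. So at most $2d(z)$ further indices fail the second part. By (5), at most $6$ indices fail (a) in expectation.

By (6), at most $C/4$ indices fail (b).

For (c), fix $j$ and one of its two paths. The arcs at which the initial segment still has gain below $160g$ themselves form an initial segment of gain below $160g$. Their sets $I_a$ therefore have total measure below $160g$. The same holds for final segments. So the levels at which $j$ satisfies (a) and fails (c) have measure at most $640g$, and hence probability at most $1280/C$. At most $1280$ indices fail in this way in expectation.

The expected number of good indices is thus at least
$$C-1-6-C/4-1280=3213>C/2 .$$

**Splicing.** Call a lane *accessible at $z$* if it contains $f_j(z)$ for some index $j$ that is good at $z$. Distinct good indices have distinct arcs $f_j(z)$. By (a), these arcs lie on distinct lanes, none of which is $R_{\rho(z)}$. So a uniformly random lane, chosen independently of $z$, is accessible at $z$ with probability greater than $1/2$.

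Choose $z,z'$ independently and uniformly from $Z$, and put $u=\rho(z)$ and $v=\rho(z')$. The index $v$ is uniform and independent of $z$, and $u$ is uniform and independent of $z'$. With positive probability, then, $R_v$ is accessible at $z$ and $R_u$ is accessible at $z'$. Fix such a choice, with corresponding good indices $j$ at $z$ and $j'$ at $z'$. We have $u\ne v$, so $z\ne z'$, and by symmetry we may assume $z<z'$.

The lane $R_u$ crosses $z$ only at $e(z)$, and crosses $z'$ only at $f_{j'}(z')$. The lane $R_v$ crosses $z$ only at $f_j(z)$, and crosses $z'$ only at $e(z')$. Define two paths.

- $Q_1$ follows a fixed path of $\Phi_j$ up to and including $e(z)$. It follows $R_u$ to $f_{j'}(z')$, and then follows the fixed path of $\Phi_{j'}$ containing that arc.
- $Q_2$ follows the other fixed path of $\Phi_j$ up to and including $f_j(z)$. It follows $R_v$ to $e(z')$, and then follows the fixed path of $\Phi_{j'}$ containing that arc.

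Their edges with an end below $z$ come from the two paths of $\Phi_j$. Their edges with an end above $z'$ come from the two paths of $\Phi_{j'}$. Their remaining edges come from $R_u$ and $R_v$. So $Q_1$ and $Q_2$ are edge-disjoint, and their total loss is at most $8g+8g+2g+2g=20g$. By (c), the initial part of $Q_1$ and the final part of $Q_2$ each have gain at least $160g$. ∎

### 5.3 The Dynamic Program

**Proposition 5.2** *Let $B$ be a given positive integer. Suppose that there are two edge-disjoint $s$-$t$ paths with total loss at most $B$, each with gain at least $8B$. Then two edge-disjoint short paths can be found, with high probability, in randomized polynomial time.*

**Proof:** Fix one level between each two consecutive vertex heights, one below all heights, and one above all heights. Extend the paths under consideration by dummy arcs: two entering $s$ across the lowest level, and two leaving $t$ across the highest. Dummy arcs are omitted from all sums.

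A *slicing* of two edge-disjoint $s$-$t$ paths is a set of these levels, including the two extreme ones, such that each path crosses each chosen level exactly once. The vertices between two consecutive chosen levels form a *slab* $S$. Let $\theta(S)$ be the difference between the largest and smallest heights in $S$. The arcs of the paths that cross chosen levels are called *links*. The rest of each path consists of *pieces*, at most one in each slab.

Let $\eta=B/(m+n)$, and let $\langle x\rangle$ be the least multiple of $\eta$ strictly greater than $x$. The *charge* of a sliced pair is
$$\sum_{\text{links }a}\langle c(a)\rangle+\sum_{e\text{ in a piece}}\langle\ell(e)\rangle+\sum_{\text{slabs }S}\langle\theta(S)\rangle .$$
The *credit* of a path is the sum of the gains of its links, each rounded down to a multiple of $\eta$. Call a sliced pair *certified* if its charge is at most $5B$ and both credits are at least $6B$.

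**A Certified Pair is Short.** By (4), a piece $Q$ in a slab $S$ has $c(Q)-\gamma(Q)\le\ell(Q)+\theta(S)$. So for either path $R$, the quantity $c(R)-\gamma(R)$ is at most the charge minus the credit of $R$. This is negative, and $R$ is short by (H1).

**A Certified Pair Exists.** Slice the pair in the hypothesis at every fixed level that each of its paths crosses exactly once. Within a slab, every gap between consecutive heights is then spanned by a descending arc of one of the paths. By (H3), $\sum_S\theta(S)\le B$.

By (4), each piece $Q$ in $S$ has $\ell(Q)\le\theta(S)+c(Q)$. The lengths of the pieces and the losses of the links therefore total at most $2B+B$. The slab terms add at most $B$, and rounding adds at most $(m+n)\eta=B$. So the charge is at most $5B$.

By (H2), the gains inside pieces total at most $\sum_S\theta(S)\le B$. Rounding down loses at most another $B$. So each credit is at least $6B$.

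**Finding One.** We process the levels from bottom to top. A state records a level, an ordered pair $(a_1,a_2)$ of distinct arcs ascending across it, the charge so far, and the two credits so far. Charges above $5B$ are discarded and credits are capped at $6B$. All these numbers are multiples of $\eta$, so there are polynomially many states.

A transition chooses a higher level and a pair $(a_1',a_2')$ for it, and thereby a slab $S$. For each $i$ we require one of two things. Either $a_i'=a_i$, or the head of $a_i$ and the tail of $a_i'$ both lie in $S$ and are joined by a piece within $S$. The pieces must be edge-disjoint. The transition adds the contributions of $S$, the pieces and the new links.

The pieces affect only the charge, so it suffices to minimize their total rounded length. With one piece this is a shortest path problem. With two, delete the edges of rounded length above $5B$, subdivide every other edge $e$ of the slab into $\langle\ell(e)\rangle/\eta$ edges, and attach pendant edges to make the four terminals distinct. The resulting unweighted graph has polynomial size, and Proposition 2.4 applies. By repetition, all of the polynomially many calls succeed with high probability.

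Any sequence of transitions from the lowest level to the highest describes two $s$-$t$ paths with a slicing. Their links are distinct because the two arcs of each state are distinct, and pieces in different slabs cannot meet. Conversely, every certified pair gives such a sequence with the same credits and no larger charge. The program therefore finds a certified pair. ∎

**Proof of Theorem 3:** Carry out the flow computation of Section 5.1. If it does not give two paths, apply Proposition 5.2 with $B=20g$ for every power of two $g$ with $1\le g\le L+1$.

By (H1) and (H2), the gain of a short path is an integer between $1$ and $L+1$. The intervals $[g,2g)$ cover this range, and there are at most $1+\log_2(L+1)$ of them. So for some $g$, at least $6000$ paths of an optimal solution have gain in $[g,2g)$. For this $g$, Proposition 5.1 supplies the hypothesis of Proposition 5.2, and the algorithm succeeds. ∎
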